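# The exact price of incentive compatible regression under the absolute loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression from labels reported by self-interested agents, in the model of Dekel, Fischer and Procaccia. Inputs are public, each agent labels arbitrarily many (possibly repeated) inputs, the loss is absolute, payments are forbidden, and the output must lie in a given hypothesis class. For every nontrivial class whose finite restrictions are closed, we determine the best approximation ratio of a mechanism that is strategyproof in expectation, taken over all sample sizes and numbers of agents. If the class is a product of subsets of lines, the ratio is 2, and the best deterministic ratio is 3. Otherwise it is exactly $1+2/\gamma$, for an explicit geometric parameter $\gamma\in[0,1)$, and no deterministic mechanism has a constant ratio. Every value above 3 occurs. For convex classes and for binary classifiers, the only alternative to 2 is infinity. The lower bound rests on a random dictatorship theorem for separable convex costs on compact sets, which need be neither finite nor convex.

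*Keywords:* Mechanism design without money; Regression; Random dictatorship

## 1. Introduction

A learning algorithm that collects labels from interested parties also settles a conflict among them. If it cannot pay them, it may have to give up accuracy to obtain honest labels. This paper computes how much, as a function of the hypothesis class.

### 1.1. Motivation

Suppose that several stores report demand figures from which one forecast is fitted, and that each store wants the forecast to be accurate on its own data. Dekel, Fischer and Procaccia [1] showed that minimizing the total absolute error invites manipulation once an agent holds several examples. They gave a strategyproof 3-approximation for constant functions and for homogeneous linear functions of one variable. They asked whether any such approximation exists for linear functions of several variables, or for other classes.

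In ordinary learning theory, questions of this kind are answered by a parameter of the class, such as the VC dimension. We look for the corresponding parameter for incentives.

### 1.2. Setting and goals

We use the setting of [1, Section 5.2] and allow randomization. The inputs are public, the labels are private, and an agent's cost is the average absolute error on her own examples. An input may occur several times with different labels. The mechanism returns a member of a class $\mathcal F$ and makes no payments. Let $\alpha(\mathcal F)$ be the best approximation ratio for the total cost that a strategyproof mechanism can guarantee for all samples and all numbers of agents. Our goal is to compute it.

### 1.3. Results

Assume that $\mathcal F$ has at least two members and that its restriction to each finite set of inputs is closed. Without closedness no finite ratio is possible, even for honest agents.

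Each restriction is a Cartesian product of irreducible factors. If every factor lies on a straight line, then $\alpha(\mathcal F)=2$. Otherwise,

$$\alpha(\mathcal F)=1+\frac2{\gamma(\mathcal F)},\qquad \gamma(\mathcal F)=\inf_\rho\ \mathbb E_{x\sim\rho}\ \inf_{f,f'}\frac{|f(x)-f'(x)|}{\mathbb E_\rho|f-f'|}.$$

Here $\rho$ ranges over distributions whose finite support carries an irreducible, non-collinear restriction, and $f,f'$ over hypotheses that differ on that support (Theorem 3.1). We also find the exact ratio when the agents' input frequencies on such a support are fixed and positive (Theorem 3.2).

For example, the ratio is infinite for homogeneous linear functions of two variables. For a leaky rectifier with one weight and slope $c\in(0,1)$, it is exactly $2+1/c$.

The upper bounds are short, and most of the work is in the lower bound. We first show that a strategyproof rule holds a separate vote on each question "is $f(x)>t$?". An agent's influence on these votes rescales the slopes of her cost without moving its minimizer. The main step shows that such rescalings commute with a Hessian, and so can be multiplied. This forces a random dictatorship wherever the class couples different inputs. Finally, an unbounded class lets a mechanism imitate fines by making rare, wild predictions. We show that these fines become negligible for nearly indifferent agents.

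The lower bounds let the sample size grow. We do not settle Conjecture 5.7 of [1], which concerns fixed sample sizes.

### 1.4. Related work

Meir, Procaccia and Rosenschein [2] obtained the ratios 3 and 2 for two constant classifiers, and analyzed random dictators when all agents share their inputs. The closest earlier result is due to Meir, Almagor, Michaely and Rosenschein [3]. They proved that $3-2/n$ is the optimal ratio for classification with $n$ agents and shared inputs, in the worst case over classes. Our weighted dictator adapts theirs, and the use of a nearly indifferent agent in lower bounds comes from [1–3]. Balkanski and Zhu [4] treat constant functions with a restricted range, in a model with advice. Chen et al. [5] and Huang et al. [6] study linear regression with one example per agent, where many more mechanisms are strategyproof.

Hylland [7] proved a random dictatorship theorem for unrestricted utilities over finitely many alternatives; see also [8]. Dutta, Peters and Sen [9] proved an ordinal counterpart for convex preferences over several public goods. Our costs are separable, and separability admits other rules [10]. For deterministic rules on subsets of a Boolean cube, Barberà, Massó and Neme [11] identified the role of the Cartesian decomposition. Barberà, Massó and Serizawa [12] studied deterministic rules with compact ranges.

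Our reduction to peaks follows the option-set approach of Barberà and Peleg [13], and Lemma 5.2 parallels the one-dimensional representation of Ehlers, Peters and Storcken [14]. Section 6 uses Myerson's payment inequalities [15] and the idea of Ekeland's variational principle [16]. All the facts we need from these lines of work are proved below.

### 1.5. Structure of the paper

Section 2 fixes notation, and Section 3 states the model and the theorems. We then treat subsets of a line in Section 4, compact sets in Section 5, and arbitrary classes in Section 6. Section 7 discusses what remains open.

## 2. Preliminaries

Let $X$ be finite and $K\subseteq\mathbb R^X$. Write $K_A$ for the projection of $K$ to $A\subseteq X$, and $K_x$ for $K_{\{x\}}$. We call $K$ *irreducible* if $K\ne K_A\times K_{X\setminus A}$ for every nonempty proper subset $A$. We call it *collinear* if it lies on a straight line.

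Fix a compact box $B\subseteq\mathbb R^X$. Let $\mathcal V$ be the cone of functions $v(w)=\sum_x v_x(w_x)$ on $B$ in which every $v_x$ is convex and Lipschitz. For a lottery $\mu$ on $B$, put $\langle v,\mu\rangle=\int v\,d\mu$. This number depends only on the marginals of $\mu$. We write $\delta_a$ for the point mass at $a$. Lotteries on $B$ form a weakly compact set, so they have limits along ultrafilters. A limit of point masses is a point mass.

Let $N=\{1,\dots,n\}$. A *scheme* $\mu$ assigns a lottery to every profile of types in $\mathcal V^n$. It is *strategyproof* if

$$\langle v_i,\mu(v_i,v_{-i})\rangle\le\langle v_i,\mu(v_i',v_{-i})\rangle$$

for all $i,v_i,v_i',v_{-i}$. For fixed $v_{-i}$, the left side is agent $i$'s *value function* $V(v_i)$. It is a minimum of linear functions, so it is concave, and the chosen lottery is a supergradient. Hence, along any segment in $\mathcal V$,

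$$V(v+tu)-V(v)=\int_0^t\langle u,\mu(v+su,v_{-i})\rangle\,ds.\tag{1}$$

**Lemma 2.1.** *Let $\mu,\mu'$ be strategyproof one-agent schemes with value functions $V,V'$. Suppose that $u\in\mathcal V$ satisfies $\langle u,\mu(z)\rangle\le\langle u,\mu'(z)\rangle$ for all $z\in\mathcal V$. If $V'(v+tu)=V(v+tu)$ for some $t\ge0$, then $V'(v)\le V(v)$.*

**Proof.** By (1), $V'(v+tu)-V(v+tu)$ is nondecreasing in $t$. □

## 3. The model

Let $\mathcal F$ be a class of real functions on a set $\mathcal X$. Agent $i\in N$ holds $m$ examples $(x_{ij},y_{ij})$. The inputs are public and need not be distinct. The labels are arbitrary private real numbers. Her risk is

$$R_i(f)=\frac1m\sum_{j=1}^m|f(x_{ij})-y_{ij}|.$$

A mechanism maps the inputs and reported labels to a random $f\in\mathcal F$. It is *strategyproof* if a truthful report minimizes $\mathbb E R_i(f)$, whatever the others report. It is *$\alpha$-efficient* if truthful reports always give

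$$\mathbb E\sum_iR_i(f)\le\alpha\inf_{f'\in\mathcal F}\sum_iR_i(f').$$

Let $\alpha(\mathcal F)$ be the infimum of the $\alpha$ for which a strategyproof mechanism is $\alpha$-efficient for all $n$, $m$ and inputs.

For finite $X\subseteq\mathcal X$, let $\mathcal F(X)=\{(f(x))_{x\in X}:f\in\mathcal F\}$. When $X$ contains all the inputs, we identify hypotheses with these vectors. **We assume throughout that $|\mathcal F|\ge2$ and that every $\mathcal F(X)$ is closed.** If closedness fails, labels at a missing limit point give an infimum of zero that no hypothesis attains.

We call $X$ irreducible or collinear if $\mathcal F(X)$ is. The class is a *product of lines* if every irreducible $X$ is collinear. Define

$$\gamma(X)=\inf_\rho\sum_{x\in X}\ \inf_{a\ne b\in\mathcal F(X)}\frac{\rho(x)|a_x-b_x|}{\sum_{x'}\rho(x')|a_{x'}-b_{x'}|},\tag{2}$$

where $\rho$ ranges over positive probability vectors on $X$. Let $\gamma(\mathcal F)$ be the infimum of $\gamma(X)$ over irreducible, non-collinear $X$.

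**Theorem 3.1.**

1. *If $\mathcal F$ is a product of lines, then $\alpha(\mathcal F)=2$, and the best deterministic ratio is 3.*
2. *Otherwise $\alpha(\mathcal F)=1+2/\gamma(\mathcal F)$, where $2/0=\infty$. Moreover, a deterministic strategyproof mechanism for $n$ agents and all sample sizes has ratio at least $2n-1$.*

The second part follows from a more explicit result. Let $\rho_i(x)$ be the fraction of agent $i$'s inputs that equal $x$, and put

$$d_i(a,b)=\sum_{x\in X}\rho_i(x)|a_x-b_x|,\qquad d_{-i}=\sum_{j\ne i}d_j,\qquad \tau_i=\inf_{a\ne b\in\mathcal F(X)}\frac{d_i(a,b)}{d_{-i}(a,b)}.$$

**Theorem 3.2.** *Let $X$ be irreducible and non-collinear, let $n\ge2$, and let $\rho_1,\dots,\rho_n$ be positive rational probability vectors on $X$. Over samples of all sizes with these frequencies, the best ratio of a strategyproof mechanism is $1+2/\sum_i\tau_i$. The best deterministic ratio is $1+2/\max_i\tau_i$.*

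With shared inputs, $\tau_i=1/(n-1)$. The bound $3-2/n$ of [3] is therefore exact on every irreducible, non-collinear set.

There is a simple test for finiteness. Let $\kappa\in[1,\infty]$ be the least constant such that

$$|f(x)-f'(x)|\,|h(x')-h'(x')|\le\kappa\,|f(x')-f'(x')|\,|h(x)-h'(x)|$$

for all $f,f',h,h'\in\mathcal F$ and all $x,x'$ in a common irreducible set. Set $\kappa=\infty$ if no finite constant works.

**Corollary 3.3.** *The ratio $\alpha(\mathcal F)$ is finite if and only if $\kappa$ is finite. If $\mathcal F$ is not a product of lines, then*

$$3<2+\sqrt\kappa\le\alpha(\mathcal F)\le1+2\kappa.$$

*If such a class is convex, or consists of binary classifiers, then $\alpha(\mathcal F)=\infty$.*

These three statements are proved in Section 6.

**Example 3.4.** For homogeneous linear functions on $\mathbb R^k$ with $k\ge2$, the set $\{e_1,e_2,e_1+e_2\}$ is irreducible and non-collinear. For nondecreasing functions on $\mathbb R$, and for 1-Lipschitz functions on $\mathbb R$, any two distinct inputs form such a set. These classes are convex, so their ratios are infinite.

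**Example 3.5.** Fix $0<c<1$ and let $\mathcal F=\{x\mapsto\max(ax,cax):a\in\mathbb R\}$. The irreducible, non-collinear sets are those that omit 0 and contain inputs of both signs. The quotient $|f(1)-f'(1)|/|f(-1)-f'(-1)|$ ranges over $[c,1/c]$. With $r=\sum_{x>0}\rho(x)x\big/\sum_{x<0}\rho(x)|x|$, the sum in (2) equals

$$\frac{cr}{1+cr}+\frac c{c+r}=1-\frac{1-c^2}{1+c^2+c(r+1/r)}.$$

Its minimum is $2c/(1+c)$, at $r=1$. Thus $\alpha(\mathcal F)=2+1/c$, and every real number above 3 is the ratio of some class.

## 4. Collinear sets of hypotheses

The upper bounds in this section and in Section 6.1 allow arbitrary nonnegative weights $\rho_i(x)$ with $\sum_i\rho_i(x)>0$ for each $x$. This lets us apply them to one factor of a product at a time.

Suppose that $\mathcal F(X)=\{a+se:s\in\Theta\}$, with $e\neq0$ and $\Theta\subseteq\mathbb R$ closed. Give agent $i$ weight $W_i=\sum_x\rho_i(x)|e_x|$, and ignore agents of weight zero. Let $s_i$ be the least minimizer of $R_i$ in $\Theta$. The *$\theta$-quantile mechanism* returns the weighted $\theta$-quantile $h$ of the $s_i$. For $\theta=1/2$, this is essentially the mechanism of [1].

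**Proposition 4.1.** *Every quantile mechanism is strategyproof. It is 3-efficient for $\theta=1/2$, and 2-efficient when $\theta$ is uniform on $[1/4,3/4]$.*

**Proof.** If a lie by agent $i$ changes the output from $h$ to $h'$, then $h$ lies between $s_i$ and $h'$. By convexity, $R_i(h)\le\max(R_i(s_i),R_i(h'))=R_i(h')$.

Rescale so that $\sum_iW_i=1$. Let $s^*$ be optimal, and let $c_i$ be the median of $s_i,s^*,h$. Since $c_i$ lies between $s_i$ and $s^*$,

$$R_i(h)\le R_i(s^*)+W_i|h-c_i|.$$

The triangle inequality also gives $W_i|s_i-s^*|\le R_i(s_i)+R_i(s^*)\le2R_i(s^*)$.

Let $q(t)$ be the weight of the agents whose $s_i$ is separated from $s^*$ by the threshold $t$. Then $\int q(t)\,dt\le2\sum_iR_i(s^*)$. A threshold separates $h$ from $c_i$ exactly when it separates $h$ from both $s_i$ and $s^*$. Therefore

$$\mathbb E\sum_iW_i|h-c_i|=\int(1-q(t))\Pr[t\text{ separates }h\text{ from }s^*]\,dt.$$

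For $\theta=1/2$, separation requires $q\ge1/2$, so the integrand is at most $q$. For random $\theta$, the probability is at most $\max(0,2q-1/2)$. Since $(1-q)(2q-1/2)=q/2-2(q-1/2)^2$, the integrand is at most $q/2$. □

## 5. Compact sets of hypotheses

In this section $K\subseteq B$ is compact and nonempty, and agents may have any type in $\mathcal V$. Section 6 connects this setting to finite samples.

### 5.1. Only peaks matter

A *peak rule* $P$ maps $K^n$ to lotteries on $K$, satisfies $P(a,\dots,a)=\delta_a$, and obeys

$$\langle v,P(a_i,a_{-i})\rangle\le\langle v,P(a_i',a_{-i})\rangle\quad\text{whenever }v\in\mathcal V\text{ and }a_i\in\arg\min_Kv.\tag{3}$$

For $a\in K$, let $C_a$ consist of the $v\in\mathcal V$ for which there is $\eta>0$ with $v(w)\ge v(a)+\eta\|w-a\|_1$ on $K$. Let $C_a^\circ$ consist of those members of $C_a$ in which every $v_x$ is strongly convex. One such member is

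$$u^a(w)=\|w-a\|_1+\|w-a\|_2^2.$$

**Proposition 5.1.** *Let $\mu$ be a strategyproof scheme with lotteries on $K$, whose range contains $\delta_a$ for every $a\in K$. Then $P(a_1,\dots,a_n)=\mu(u^{a_1},\dots,u^{a_n})$ is a peak rule. Moreover, for each $b\in K$, an agent's value function is the same for all choices of the other agents' types in $C_b$.*

**Proof.** Call a strategyproof scheme *rigid* if its marginals are constant on $(C_b^\circ)^n$ for each $b$. Start from a profile with outcome $\delta_b$, and change the types to members of $C_b$ one at a time. Each agent could keep $\delta_b$, which is her unique optimum. Hence $\mu=\delta_b$ on $C_b^n$, and $\mu$ is rigid.

*Step 1: In a rigid scheme, agent $i$'s value function is constant as the other types vary in $C_b^\circ$.* Change one other agent's type from $u$ to $u'$. Her incentive constraint gives the inequality required by Lemma 2.1. For any $v\in\mathcal V$ and large $t$, we have $v+tu\in C_b^\circ$, so the two value functions agree there. The lemma gives one inequality at $v$, and exchanging $u$ and $u'$ gives the other. For the original scheme this argument works with $C_b$ in place of $C_b^\circ$, which proves the last assertion.

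*Step 2: The marginals of a rigid scheme $\mu$ are constant on every product $\prod_iC_{a_i}^\circ$.* We use induction on $n$. The case $n=1$ is the definition.

For $n\ge2$, put $q(u,v)=\mu(u,v,\dots,v)$. Changing the last $n-1$ reports one at a time shows that $q$ is a strategyproof two-agent scheme, and it is rigid. Fix $a,b\in K$. By Step 1, the second agent of $q$ has the same value function $W$ for all $u\in C_a^\circ$. Likewise, the first agent of $\mu$ has the same value function $V$ for all other types in $C_b^\circ$.

Let $z$ be a separable, twice continuously differentiable function. Adding a sufficiently small multiple of $z$, of either sign, keeps a type in $C_a^\circ$ or $C_b^\circ$. By concavity, we can choose $v^*\in C_b^\circ$ at which $W$ has a two-sided derivative $c$ in direction $z$. Then $\langle z,q(u,v^*)\rangle=c$ for every $u\in C_a^\circ$. By (1), $V(u+tz)=V(u)+ct$ for small $|t|$. Since outcomes are supergradients of $V$,

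$$\langle z,\mu(u,v_2,\dots,v_n)\rangle=c\qquad\text{for all }v_2,\dots,v_n\in C_b^\circ.$$

Such functions $z$ determine the marginals, so $\mu(u,\cdot)$ is rigid. By induction, the marginals do not change when agents $2,\dots,n$ vary within their cones. By symmetry, the same holds for agent 1.

*Step 3.* If $a_i$ minimizes $v$ on $K$, then $v+\eta u^{a_i}\in C_{a_i}^\circ$ for all $\eta>0$. Apply strategyproofness and Step 2 to this type, and let $\eta\to0$. This gives (3). □

### 5.2. The structure of peak rules

A *cut* is a pair $(x,t)$ with $\min K_x\le t<\max K_x$. Let $\Omega$ be the set of cuts, with Lebesgue measure in each coordinate.

**Lemma 5.2.** *For every peak rule and every cut there is a function $\phi_{x,t}:2^N\to[0,1]$ such that*

$$\Pr_{w\sim P(a_1,\dots,a_n)}[w_x>t]=\phi_{x,t}(\{i:a_{i,x}>t\}).$$

*It satisfies $\phi_{x,t}(\emptyset)=0$ and $\phi_{x,t}(N)=1$. As a function of $t$, each $\phi_{x,t}(I)$ is nonincreasing, and is locally constant outside $K_x$.*

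**Proof.** Change one peak without crossing the cut. If both peaks have $x$-coordinate at most $t$, then both minimize $(w_x-s)_+$ for every $s\ge t$. By (3), the expectation of this function is unchanged. Its right derivative at $s=t$ is $-\Pr[w_x>t]$. If both coordinates exceed $t$, use $(s-w_x)_+$ for $s$ near $t$ instead. Thus $\phi_{x,t}$ is well defined, and unanimous profiles give its values at $\emptyset$ and $N$.

Now place $I$ at a point maximizing $w_x$ and the other agents at a point minimizing it. This exhibits $t\mapsto\phi_{x,t}(I)$ as the tail function of one distribution on $K_x$. □

A random dictatorship with probabilities $\lambda_i$ has $\phi_{x,t}(I)=\lambda(I):=\sum_{i\in I}\lambda_i$. Irreducibility does not quite force this form.

**Example 5.3.** Let $K=\{0,1\}^2\cup\{(2,0)\}$ and $n=2$. Return the first agent's peak, except that a first coordinate of 0 is raised to 1 if the second agent's peak has a positive first coordinate. Convexity of $v_1$ shows that this is a peak rule, and neither agent is a dictator.

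The next theorem shows that departures from random dictatorship occur only in this way: at the ends of a coordinate's range, where that coordinate can move freely.

**Theorem 5.4.** *Let $K$ be compact and irreducible, with $|X|\ge2$, and suppose that no projection of $K$ to two coordinates is collinear. For every peak rule there are a probability vector $\lambda$ and points $l_x<r_x$ of $K_x$, for $x\in X$, with the following properties.*

1. *For every cut and every $I\subseteq N$, we have $\phi_{x,t}(I)\ge\lambda(I)$ if $t<r_x$, and $\phi_{x,t}(I)\le\lambda(I)$ if $t>l_x$.*
2. *Let $b\in K$ and $y\in K_x$. If $b_x,y\ge r_x$, or if $b_x,y\le l_x$, then replacing $b_x$ by $y$ gives a point of $K$.*

In particular, if no two points of $K$ differ in exactly one coordinate, then $P(a_1,\dots,a_n)$ has the marginals of $\sum_i\lambda_i\delta_{a_i}$.

The proof needs three lemmas. Only the values of types on the bounding box of $K$ matter, so we take $B$ to be that box. For a bounded measurable function $g$ on $\Omega$ and a separable Lipschitz function $v$, define

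$$(g\cdot v)(w)=\sum_x\int_{\min K_x}^{w_x}g(x,t)\,v_x'(t)\,dt.$$

Call $g$ *admissible* if $\arg\min_Kv\subseteq\arg\min_K(g\cdot v)$ for all $v\in\mathcal V$. Admissibility is preserved under limits in $L^1$.

Given the other agents' peaks, the *influence* of agent $i$ is

$$g(x,t)=\phi_{x,t}(I\cup\{i\})-\phi_{x,t}(I),\qquad I=\{j\ne i:a_{j,x}>t\}.$$

By Lemma 5.2 it has bounded variation in $t$, and $\langle v,P(a_i,a_{-i})\rangle$ equals $(g\cdot v)(a_i)$ plus a term independent of $a_i$. So (3) says that every influence is admissible. Let $\Sigma$ be the $\sigma$-algebra on $\Omega$ generated by all influences and all null sets.

**Lemma 5.5.** *The indicator of every set in $\Sigma$ is admissible.*

**Proof.** It suffices to show that $h^2$ is admissible whenever $h$ is a polynomial in finitely many influences $g_1,\dots,g_k$. Indeed, by the Weierstrass theorem these squares approximate every nonnegative continuous function of $g_1,\dots,g_k$. Such functions in turn approximate the indicator of any set in $\Sigma$ in $L^1$.

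Let $v\in\mathcal V$, $a\in\arg\min_Kv$ and $b\in K$. For $\eta>0$ put

$$v^0=v+\eta u^a,\qquad v^1=\eta u^b,\qquad y=v^1-v^0.$$

If $q$ is a monomial in the $g_j$, the slopes of $q\cdot y$ have bounded variation, so $q\cdot y\in\mathcal V-\mathcal V$. We normalize all functions to vanish at the lower corner of $B$. Choose a finite-dimensional space $U$, spanned by members of $\mathcal V$, that contains $v^0$, $v^1$, and $q\cdot y$ for all monomials of degree at most $2\deg h$. The interior $O$ of $\mathcal V\cap U$ in $U$ is a nonempty open cone, and $O+(\mathcal V\cap U)\subseteq O$.

On $U$, consider the concave Lipschitz functions

$$F(z)=\min_Kz,\qquad F_j(z)=\min_K(g_j\cdot z).$$

They are differentiable at almost every $z\in O$. At such a point, a minimizer $c$ of $z$ also minimizes $g_j\cdot z$. Consequently, whenever $y'$ and $g_j\cdot y'$ lie in $U$,

$$\partial_{y'}F_j(z)=(g_j\cdot y')(c)=\partial_{g_j\cdot y'}F(z).\tag{4}$$

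Let $\tilde F(z)=\mathbb EF(z+\xi)$ and $\tilde F_j(z)=\mathbb EF_j(z+\xi)$, where $\xi$ has a smooth density supported on a compact subset of $O$ close to 0. The smoothed functions satisfy $\partial_{y'}\tilde F_j=\partial_{g_j\cdot y'}\tilde F$ near the segment from $v^0$ to $v^1$. At each point of that segment, the Hessian $H$ of $\tilde F$ therefore satisfies

$$H(y',g_j\cdot y'')=\partial_{y'}\partial_{y''}\tilde F_j=H(g_j\cdot y',y''),$$

provided all four arguments lie in $U$. Moving one factor at a time and using concavity, we obtain

$$H(y,h^2\cdot y)=H(h\cdot y,h\cdot y)\le0.$$

Integrating along the segment gives $\partial_{h^2\cdot y}\tilde F(v^1)\le\partial_{h^2\cdot y}\tilde F(v^0)$.

Since $v^0\in C_a$ and $v^1\in C_b$, we have $F(z)=z(a)$ near $v^0$ and $F(z)=z(b)$ near $v^1$. If the support of $\xi$ is close enough to 0, the inequality reads $(h^2\cdot y)(b)\le(h^2\cdot y)(a)$. As $\eta\to0$, it becomes $(h^2\cdot v)(a)\le(h^2\cdot v)(b)$. □

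Let $E$ be the set of cuts at which $\phi_{x,t}$ is not additive, and let $E_x$ be its part in coordinate $x$. Suppose that $\phi_{x,t}$ and $\phi_{x,t'}$ are additive, with $t<t'$. They are probability vectors and the first dominates the second, so they are equal, as are all the functions between them. Thus the additive cuts of coordinate $x$ form an interval, possibly empty, on which $\phi_{x,t}$ is a fixed probability vector $\lambda^x$.

Let $D(b,b')$ be the set of cuts that separate $b$ from $b'$. We claim that

$$E\cap D(b,b')\in\Sigma\quad\text{for all }b,b'\in K,\qquad\text{and}\qquad E\in\Sigma.\tag{5}$$

Choose a finite set $K_0\subseteq K$ that attains both extremes of every coordinate. A set function vanishing at $\emptyset$ is additive exactly when all its second differences vanish. Hence a cut lies in $E\cap D(b,b')$ exactly when the influence of some agent at that cut changes as a second agent moves from $b$ to $b'$, with the remaining peaks in $K_0$. This describes a finite union of sets in $\Sigma$. Taking the union over $b,b'\in K_0$ gives $E$.

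Let $E_x^\circ$ be the interior of $E_x$, viewed as a subset of $\mathbb R$. It omits only finitely many points of $E_x$.

**Lemma 5.6.** *If $t\in E_x^\circ$, $x'\ne x$ and $t'\in\mathbb R$, then $(w_x-t)(w_{x'}-t')$ takes both strictly positive and strictly negative values on $K$.*

**Proof.** Suppose not. After reflecting coordinate $x'$ if necessary, the product is nonnegative. Reflection preserves $\mathcal V$, and changes the sets $D(b,b')$ only by null sets. Let $\Pi$ be the projection of $K$ to $(x,x')$, and put $o=(t,t')$. Every point of $\Pi$ is coordinatewise at most $o$ or at least $o$.

The convex hull of $\Pi$ has nonempty interior. If it lay in the union of these two closed quadrants, it would lie in one of them. This is impossible because $\min K_x<t<\max K_x$. So the hull meets one of the other two open quadrants, and it has a boundary point $e$ there.

Take a supporting line at $e$. Since $e\notin\Pi$, this line contains nearest points $p,q\in\Pi$ on the two sides of $e$. They lie in different closed quadrants, say $p\le o\le q$. The position of $e$ implies that $p<q$ in both coordinates. Let

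$$J=\big(\{x\}\times(p_x,q_x)\big)\cup\big(\{x'\}\times(p_{x'},q_{x'})\big).$$

We claim that every $Z\in\Sigma$ contains almost all or almost none of $J$. Take an affine function that defines the supporting line and is nonnegative on $\Pi$. Let $v$ be its sum with the $\ell_1$ distance to the rectangle $[p,q]$. Then $v\in\mathcal V$, and its minimizers on $\Pi$ are exactly $p$ and $q$.

Let $z\in\mathcal V$ depend only on $x,x'$, and suppose that $z(p)<z(q)$. As $\eta\downarrow0$, minimizers $w^\eta$ of $v+\eta z$ on $\Pi$ tend to $p$. By Lemma 5.5, $w^\eta$ minimizes $1_Z\cdot(v+\eta z)$, while $q$ minimizes $1_Z\cdot v$. Together these facts give $(1_Z\cdot z)(w^\eta)\le(1_Z\cdot z)(q)$. Writing $z'$ for the slopes of $z$, we conclude that

$$\int_Jz'>0\quad\Longrightarrow\quad\int_{J\cap Z}z'\ge0.$$

The same holds with both signs reversed. Adding multiples of $w_x+w_{x'}$ to $z$ now shows that

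$$\int_{J\cap Z}z'=\frac{|J\cap Z|}{|J|}\int_Jz'$$

for all $z\in\mathcal V$ depending on these two coordinates. We may take $z'$ to be the indicator of any upper ray in either coordinate. Hence $1_Z$ is almost everywhere constant on $J$, which proves the claim.

Since $t\in E_x^\circ\cap[p_x,q_x]$, the claim shows that $E$ contains almost all of $J$. Next apply it to $E\cap D(b,\hat p)$, where $\hat p\in K$ projects to $p$ and $b\in K$ is arbitrary. It follows that every point of $\Pi$ is at most $p$ or at least $q$. In particular, $(p_x,q_x)$ is a gap of $K_x$, so by Lemma 5.2 it lies in $E_x^\circ$.

We can therefore repeat the whole argument with $o$ replaced by $(p+q)/2$. It must return the same $p$ and $q$, since these are the greatest point of $\Pi$ below the new center and the least point above it. But the segment from $p$ to $q$ now misses the two other open quadrants, so it cannot contain the new point $e$. This is a contradiction. □

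**Lemma 5.7.** *$E_x\in\Sigma$ for every $x\in X$.*

**Proof.** Take $t\in E_x^\circ$ and $t'\in E_{x'}^\circ$, with $x'\ne x$. Lemma 5.6 supplies points $b,b'\in K$ at which the product has opposite signs. Exactly one of the two cuts separates $b$ from $b'$, and this persists under small changes of $t$ and $t'$. By (5), some subset of $E$ that belongs to $\Sigma$ contains a neighborhood of $(x,t)$ and misses a neighborhood of $(x',t')$.

Let $J\subseteq E_x^\circ$ and $J'\subseteq\bigcup_{x'\ne x}E_{x'}^\circ$ be compact sets of cuts. Taking finite intersections and then finite unions gives a subset of $E$ in $\Sigma$ that contains $J$ and misses $J'$. As $J$ and $J'$ exhaust the two open sets, these subsets converge to $E_x$ almost everywhere. □

**Proof of Theorem 5.4.** We first show that, for a nonempty proper $A\subset X$, the set $\Omega_A$ of all cuts in the coordinates $A$ is not in $\Sigma$. Suppose it were. For $a,b\in K$, minimize

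$$\eta\sum_{x\in A}|w_x-a_x|+\sum_{x\notin A}|w_x-b_x|$$

over $K$. By Lemma 5.5, a minimizer also minimizes the first sum, so it agrees with $a$ on $A$. Comparison with $b$ shows that its second sum is $O(\eta)$. Letting $\eta\to0$ gives $(a_A,b_{X\setminus A})\in K$, contrary to irreducibility.

By Lemma 5.7, the additive interval of each coordinate $x$ must therefore have positive length. Let $l_x<r_x$ be its endpoints. They lie in $K_x$ by Lemma 5.2.

Fix $x_0$, put $\lambda=\lambda^{x_0}$, and let $A=\{x:\lambda^x=\lambda\}$. At a cut of coordinate $x$ outside $E$, every influence of agent $i$ equals $\lambda_i^x$. Hence $\Omega_A\setminus E\in\Sigma$. Lemma 5.7 then gives $\Omega_A\in\Sigma$, so $A=X$. Part 1 follows from monotonicity in $t$.

For part 2, suppose that $b_x,y\ge r_x$; the other case is symmetric. Let $w^\eta$ minimize

$$v(w)=\eta|w_x-y|+(r_x-w_x)_++\sum_{x'\ne x}|w_{x'}-b_{x'}|$$

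over $K$. By Lemmas 5.5 and 5.7, it also minimizes $1_{E_x}\cdot v$. This function depends only on $w_x$. It is nonincreasing up to $y$ and nondecreasing afterwards, and both monotonicities are strict above $r_x$. Since $y\in K_x$, we get $\max(w^\eta_x,r_x)=y$.

Also $v(w^\eta)\le v(b)=O(\eta)$. A limit point of $w^\eta$ therefore has $x$-coordinate $y$ and agrees with $b$ elsewhere. □

## 6. Arbitrary sets of hypotheses

We return to finite samples. Write $K=\mathcal F(X)$, which is closed but may be unbounded.

### 6.1. The upper bound

**Proposition 6.1.** *There is a strategyproof mechanism with ratio $1+2/\sum_i\tau_i$, and a deterministic one with ratio $1+2/\max_i\tau_i$, whenever these ratios are finite.*

**Proof.** If some $\tau_i$ is infinite, the other agents are indifferent, and we let $i$ choose. Otherwise select agent $i$ with probability $\lambda_i=\tau_i/\sum_j\tau_j$, and return a minimizer $f_i$ of her reported risk. A minimizer exists when $\tau_i>0$, because her risk is then coercive on $K$. The probabilities do not depend on the labels, so the mechanism is strategyproof.

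Let $f^*$ be optimal. Then $R_i(f_i)\le R_i(f^*)$ and $d_i(f_i,f^*)\le2R_i(f^*)$, so

$$\sum_jR_j(f_i)\le\sum_jR_j(f^*)+d_{-i}(f_i,f^*)\le\sum_jR_j(f^*)+\frac2{\tau_i}R_i(f^*).$$

Average over $i$. For the deterministic bound, select an agent with the largest $\tau_i$. □

### 6.2. From mechanisms to peak rules

Call a pair $(a,b)$ of distinct points of $K$ *$L$-steep for agent $i$* if

$$d_{-i}(w,b)\ge L\big(d_i(a,b)-d_i(a,w)\big)\qquad\text{for all }w\in K.\tag{6}$$

Thus any progress from $b$ toward $a$ costs the other agents at least $L$ times what agent $i$ gains. Write $P_i(a,b)$ for the outcome of a peak rule when agent $i$ has peak $a$ and all the others have peak $b$.

**Proposition 6.2.** *Fix $n\ge2$ and positive rational frequencies $\rho_i$ on $X$. Suppose that a strategyproof mechanism is $\alpha$-efficient, with $\alpha<\infty$, on all samples with these frequencies. Let $B=[-T,T]^X$ meet $K$. Then there is a peak rule $P$ on $K\cap B$ such that $\alpha\ge1+2\lambda L$ whenever $a,b\in K\cap B$ form an $L$-steep pair for an agent $i$, with $L>0$, and*

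$$\langle d_i(a,\cdot),P_i(a,b)\rangle\le(1-\lambda)\,d_i(a,b).\tag{7}$$

*If the mechanism is deterministic, so is $P$.*

**Proof.** *Step 1: Large samples.* Let $\bar w$ be the result of clipping $w$ coordinatewise to $B$. Let $\mathcal V_i$ consist of the $v\in\mathcal V$ with $|v_x'|\le\rho_i(x)$ for all $x$. For $v\in\mathcal V_i$, define a distribution $\nu_x$ on $[-T,T]$ by

$$\nu_x([-T,t])=\tfrac12\big(1+v_x'(t+)/\rho_i(x)\big),\qquad -T\le t<T.$$

Then

$$\sum_x\rho_i(x)\int|w_x-y|\,d\nu_x(y)=v(\bar w)+d_i(w,\bar w)+\text{constant}.$$

Label agent $i$'s $m\rho_i(x)$ copies of $x$ with equally spaced quantiles of $\nu_x$. Her risk approximates the left side within $O(1/m)$, uniformly in $w$.

For a profile $v\in\prod_i\mathcal V_i$, run the mechanism on these labels and call its output $w$. Along a fixed free ultrafilter on the allowed values of $m$, let $\mu(v)$ be the limit of the law of $\bar w$, and let $p_i(v)$ be the limit of $\mathbb E\,d_i(w,\bar w)$. Efficiency makes these limits finite. The $p_i$ behave like nonnegative fines:

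$$\langle v_i,\mu(v)\rangle+p_i(v)\le\langle v_i,\mu(v_i',v_{-i})\rangle+p_i(v_i',v_{-i}).\tag{8}$$

Put $\pi=\sum_ip_i$. Since all frequencies are positive, there is $C\ge1$ with $\pi\le Cp_i$ for every $i$.

For $b\in K\cap B$, write $d_i^b=d_i(b,\cdot)$. At the profile $(d_i^b)_i$, efficiency gives $\mu=\delta_b$ and $\pi=0$. By (8), this remains true when these types are multiplied, one at a time, by factors in $(0,1]$.

*Step 2: Fines vanish for weak types.* Fix a profile and an agent $i$. For $s\in[0,1]$, put $y(s)=\langle v_i,\mu(sv_i,v_{-i})\rangle$ and $p(s)=p_i(sv_i,v_{-i})$. For $s'<s$, (8) gives

$$s'\big(y(s')-y(s)\big)\le p(s)-p(s')\le s\big(y(s')-y(s)\big).$$

So $y$ is nonincreasing, $p$ is nondecreasing, and $p(s)\to p(0)$ as $s\to0$. In particular, scaling down one type multiplies $\pi$ by at most $C$. Telescoping the upper bound over dyadic values of $s$ gives

$$\sum_{r\ge0}2^r\big(p(2^{-r})-p(0)\big)\le2\operatorname{osc}(v_i),\tag{9}$$

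where $\operatorname{osc}(v_i)=\max_Bv_i-\min_Bv_i$.

We claim that $e_j(v)=2^j\pi(2^{-j}v)$ has Cesàro limit zero. We use induction on the number of nonzero types. Scaling down the profile $(d_i^b)_i$ shows that $\pi(0)=0$. Now suppose, say, that $v_1\ne0$, and put $v^-=(0,v_{-1})$. We have

$$\pi(2^{-j-r}v)\le C^n\,p_1(2^{-j-r}v_1,\,2^{-j}v_{-1}).$$

Applying (9) with the other types fixed at $2^{-j}v_{-1}$ gives, for every $k$,

$$\sum_{r=0}^{k-1}e_{j+r}(v)\le2C^n\operatorname{osc}(v_1)+C^n2^ke_j(v^-).$$

Average over $j$. By induction, the upper Cesàro limit of $e_j(v)$ is at most $2C^n\operatorname{osc}(v_1)/k$. Since $k$ is arbitrary, the claim follows.

Put $s=2^{-j}$, and take limits along an ultrafilter containing every set of integers $j$ of density one. For any $v\in\mathcal V^n$, the profile $sv$ is eventually in $\prod_i\mathcal V_i$, and $\pi(sv)/s\to0$. Dividing (8) by $s$ shows that

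$$\mu^*(v)=\lim\mu(sv)$$

is a strategyproof scheme. By Step 1, its range contains $\delta_b$ for every $b\in K\cap B$.

Its lotteries are supported on $K\cap B$. Indeed, since $K$ is closed, for each $\eta>0$ there is $c_\eta$ such that

$$\operatorname{dist}(\bar w,K\cap B)\le\eta+c_\eta d_1(w,\bar w)\qquad(w\in K),$$

and the fines tend to zero. Let $P$ be the peak rule that Proposition 5.1 associates with $\mu^*$.

*Step 3: The peak rule gives a guarantee against unscaled opponents.* We claim that, for $v\in\mathcal V_i$ and $a,b\in K\cap B$,

$$\langle v,\mu(v,(d_j^b)_{j\ne i})\rangle+p_i(v,(d_j^b)_{j\ne i})\le\langle v,P_i(a,b)\rangle.\tag{10}$$

For $z\in\mathcal V$ and $0\le k<n$, consider the following profile. Agent $i$ reports $sz$, the first $k$ other agents report $sd_j^b$, and the rest report $d_j^b$. Let $\mu^k(z)$ be the limit of its outcome.

All fines at these profiles are $o(s)$. For $k=0$ this follows from (9), since agent $i$'s fine at type 0 is zero. For larger $k$ it follows by scaling types down. Thus each $\mu^k$ is a strategyproof one-agent scheme, with a value function $V^k$.

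Let $j$ be the $k$th other agent, and put $u=d_j^b$. Her incentive constraint at type $su$ gives $\langle u,\mu^k(z)\rangle\le\langle u,\mu^{k-1}(z)\rangle$ for all $z$. Both schemes have $\delta_b$ in their range, and $b$ minimizes $v+tu$ on $B$ for large $t$. Lemma 2.1 therefore gives $V^{k-1}(v)\le V^k(v)$.

The left side of (10) is at most $V^0(v)$, because agent $i$ may report $sv$. The function $V^{n-1}$ is her value function in $\mu^*$ against types in $C_b$. By Proposition 5.1, we may replace those types by $u^b$. She may then report $u^a$, so $V^{n-1}(v)\le\langle v,P_i(a,b)\rangle$. This proves (10).

*Step 4: The ratio.* Let $(a,b)$ be as in the statement, put $\Delta=d_i(a,b)$, and fix $0<\eta<1$. Give every other agent $j$ the type $d_j^b$, and give agent $i$ the type

$$v=\tfrac{1+\eta}2\,d_i^a+\tfrac{1-\eta}2\,d_i^b.$$

Her risk converges uniformly to this function on all of $\mathbb R^X$. By the triangle inequality,

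$$v(w)\ge\tfrac{1-\eta}2\Delta+\eta\,d_i(a,w),$$

with equality when $w$ lies coordinatewise between $a$ and $b$. By Lemma 5.2, $P_i(a,b)$ is supported on such points. So (7) and (10) imply that the output of the original mechanism satisfies

$$\lim_m\mathbb E\,d_i(a,w)\le(1-\lambda)\Delta.$$

By (6), the other agents' total risk is at least $\lambda L\Delta$ in the limit. Agent $i$'s risk is at least $(1-\eta)\Delta/2$, while the hypothesis $b$ has total risk $(1+\eta)\Delta/2$. Let $\eta\to0$.

Finally, all the limits taken above preserve point masses. □

### 6.3. The optimal ratio

**Proof of Theorem 3.2.** Proposition 6.1 gives the upper bounds. For the lower bounds, consider a strategyproof mechanism with finite ratio $\alpha$, and choose numbers $0<L_i<1/\tau_i$.

Each agent $i$ has an $L_i$-steep pair. To find one, take $a,b_0\in K$ with $d_{-i}(a,b_0)>L_id_i(a,b_0)$. Let $b$ minimize $L_id_i(a,w)+d_{-i}(w,b_0)$ over $K$. Then $b\ne a$, since $b_0$ gives a smaller value than $a$. Minimality and the triangle inequality give (6).

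No coordinate is constant on $K$, because $K$ is irreducible and $|X|\ge2$. Call two coordinates equivalent if their joint projection is collinear, and keep one coordinate from each equivalence class. The resulting projection is injective on $K$. Its image is irreducible, has at least two coordinates, and has no collinear projection to two coordinates. In the retained coordinates, each $d_j$ is a weighted $\ell_1$ distance with positive weights $\rho_j'$.

Finitely many points witness these properties of the image. Choose $B$ to contain them and all $n$ steep pairs. Apply Proposition 6.2, and then Theorem 5.4 in the retained coordinates. This gives $\lambda$ and the points $l_x,r_x$.

Call a pair $(a,b)$ in $K\cap B$ *inward* if

$$\min(b_x,l_x)\le a_x\le\max(b_x,r_x)\qquad\text{for all }x.$$

For such a pair, part 1 of Theorem 5.4 shows that $P_i(a,b)$ takes the side of $a$ with probability at least $\lambda_i$, at almost every cut separating $a$ from $b$. At the remaining cuts it takes their common side. So an inward pair satisfies (7) with $\lambda_i$.

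We now make agent $i$'s steep pair $(a,b)$ inward. Let $a'$ be obtained by clipping each $a_x$ to the displayed interval. Part 2 of Theorem 5.4, applied to one coordinate at a time, gives $a'\in K\cap B$.

*Case 1: $a'\ne b$.* The point $a'$ lies between $a$ and $b$, so

$$d_i(a',b)-d_i(a',w)\le d_i(a,b)-d_i(a,w).$$

Hence $(a',b)$ is both steep and inward.

*Case 2: $a'=b$.* Choose $x$ with $a_x\ne b_x$. By symmetry, assume that $a_x>b_x$; then $b_x\ge r_x$. Replacing $b_x$ by $a_x$ gives a point $c\in K\cap B$. Taking $w=c$ in (6) shows that $\sum_{j\ne i}\rho_j'(x)\ge L_i\rho_i'(x)$. For every $w\in K$, therefore,

$$L_i\big(d_i(b,c)-d_i(b,w)\big)\le L_i\rho_i'(x)|w_x-c_x|\le d_{-i}(w,c).$$

Hence $(b,c)$ is both steep and inward.

Proposition 6.2 now gives $\alpha\ge1+2\lambda_iL_i$ for every $i$. Since $\sum_i\lambda_i=1$, it follows that $\alpha\ge1+2/\sum_iL_i^{-1}$. For a deterministic mechanism, some $\lambda_i$ equals 1, so $\alpha\ge1+2\min_iL_i$. Let each $L_i$ tend to $1/\tau_i$. □

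**Proof of Theorem 3.1.** For the upper bounds, split the set of training inputs repeatedly until the restriction of $\mathcal F$ is a product of irreducible factors. Risks add over the factors. We may therefore run a separate mechanism on each factor, using only the labels of its inputs. A factor with one element requires no choice. On other collinear factors, use Proposition 4.1.

On a non-collinear factor $X$, let $\rho$ be proportional to $\sum_j\rho_j$, and let $\gamma_x$ be the $x$-term of the sum in (2). Then

$$\tau_i\ge\inf_{a\ne b}\frac{d_i(a,b)}{\sum_jd_j(a,b)}\ge\sum_x\frac{\rho_i(x)}{\sum_j\rho_j(x)}\,\gamma_x.$$

So $\sum_i\tau_i\ge\gamma(X)$, and Proposition 6.1 applies. Since $\gamma(X)\le1$, this proves the upper bounds in both parts.

For the lower bounds in part 1, give two agents copies of a single input at which two hypotheses take values $a\ne b$. Every pair is 1-steep. Apply Proposition 6.2 with a box containing $a$ and $b$. The lottery $P(a,b)$ lies between them, so one of the agents satisfies (7) with $\lambda=1/2$. Hence $\alpha\ge2$.

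If $P$ is deterministic, write $P(a,b)=\delta_c$. If $c=b$, agent 2 satisfies (7) with $\lambda=1$. Otherwise (3) gives $P(c,b)=\delta_c$, and agent 1 does. Hence $\alpha\ge3$.

For the lower bound in part 2, fix an irreducible, non-collinear $X$ and a positive rational $\rho$. Rational vectors suffice because the sum in (2) is continuous in positive $\rho$. For each $x$, take $n\rho(x)$ agents with frequencies $(1-\eta)\delta_x+\eta\rho$, where $\eta>0$ is rational. Such an agent has

$$\frac{\tau_i}{1+\tau_i}=\frac1n\left((1-\eta)\frac{\gamma_x}{\rho(x)}+\eta\right).$$

As $n\to\infty$ and then $\eta\to0$, the sum $\sum_i\tau_i$ tends to $\sum_x\gamma_x$. Theorem 3.2 gives $\alpha(\mathcal F)\ge1+2/\gamma(X)$. Its deterministic bound, applied to identical frequencies, is $2n-1$. □

**Proof of Corollary 3.3.** A product of lines has $\kappa=1$ and ratio 2. Otherwise, let $X$ be irreducible and non-collinear. Consider the nonzero vectors $z=(|a_x-b_x|)_{x\in X}$ with $a,b\in\mathcal F(X)$.

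For any two such vectors, the definition of $\kappa$ gives

$$\frac{z_x}{\mathbb E_\rho z}\ge\frac1\kappa\cdot\frac{z_x'}{\mathbb E_\rho z'}.$$

Fix $z'$, take the infimum over $z$, and average over $x$. This gives $\gamma(X)\ge1/\kappa$.

Conversely, suppose that $z_xz'_{x'}>k^2z_{x'}z'_x$ for some $k\ge1$. Choose the ratio $\rho(x)/\rho(x')$ so that

$$\rho(x)z_x\ge k\rho(x')z_{x'},\qquad\rho(x')z'_{x'}\ge k\rho(x)z'_x,$$

and let the remaining mass tend to zero. The terms of $x$ and $x'$ in (2) are each at most $1/(1+k)$, and the other terms t end to zero. Thus $\gamma(X)\le2/(1+k)$, and $\alpha(\mathcal F)\ge2+\sqrt\kappa$.

If $\kappa=1$, all the vectors $z$ are proportional. The coordinates of $\mathcal F(X)$ are then related by similarities between subsets of $\mathbb R$. Such maps are affine, so $X$ would be collinear. Hence $\kappa>1$.

Finally, a non-collinear set that is convex or binary contains two distinct points that agree in some coordinate. That coordinate is not constant, so $\kappa=\infty$. □

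## 7. Discussion

Under the absolute loss, two mechanisms suffice for worst-case optimality on every class with closed finite restrictions: a random quantile on collinear factors, and a weighted random dictator on the others. Both are lotteries over deterministic strategyproof mechanisms. Relaxing truthfulness so that it holds only in expectation therefore does not improve $\alpha(\mathcal F)$.

The lower bounds use the mechanism only through the limit in Proposition 6.2. They remain valid if, for fixed $n$ and frequencies, strategyproofness and efficiency hold only up to additive errors that vanish as $m\to\infty$. Consequently, for an equicontinuous class on a metric space without isolated points, repeated inputs can be replaced by distinct nearby ones. They can also be avoided for homogeneous linear functions, where $(cx,cy)$ acts as a copy of $(x,y)$ with weight $c>0$.

Two questions remain outside our results. The first is how fast the optimal ratio for $m$ examples per agent approaches its limit, since our compactness arguments give no rate. The second is the corresponding formula for other losses. Theorem 5.4 concerns all separable convex costs, but Proposition 6.2 uses the ability of the absolute loss to generate all such costs from labels.
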